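# Verifying Confidence-Based Two-Safety Properties for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-based global robustness and fairness can be verified by composing a neural network with itself and abstracting its softmax layer. For $n$ classes, the soundness theorem of Athavale et al. (CAV 2024) gives up more than $(n-2)/(\sqrt{n-1}+1)^2$ in confidence, an amount that tends to $1$. We reduce this loss to any prescribed value, prove completeness up to the same loss, and nearly determine the cost at every depth. A loss of $\eta$ in log-odds, hence at most $\eta/4$ in confidence, is achieved by appending $D$ layers with $O(n\log n+nD(\log n/\sqrt\eta)^{1/D})$ ReLU neurons. None of these neurons needs a case split. For $D\le\log(1/\eta)$, we show that $\Omega(nD\eta^{-1/(2D)})$ neurons are necessary. At the two extremes our bounds match up to absolute constants: $\Theta(n\log n/\sqrt\eta)$ for one layer, and $\Theta(n\log(1/\eta))$ for unrestricted depth.

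## 1 Introduction

Deep neural networks (DNNs) take part in decisions about credit, health and transport. In such settings, similar inputs should receive the same decision. Depending on the notion of similarity, this requirement is called *robustness* or *fairness*. It cannot hold at a decision boundary, so it is natural to impose it only on predictions made with high confidence. A verifier must then reason about softmax, although its constraint language is typically piecewise linear.

**Confidence-based verification.** Athavale et al. [1] formalize the requirement as a 2-safety property and check it by self-composition. Their main theorem transfers 2-safety of an abstract network at confidence $\kappa-b_{n,\delta}$ to 2-safety of the real network at confidence $\kappa$, provided that the abstract confidence exceeds $1/2$. Here

$$b_{n,\delta}=\frac{n-2}{(\sqrt{n-1}+1)^2}+2\delta,$$

and $\delta$ is the error of a sigmoid approximation. The first term is about $0.17$ for three classes and equals $1/2$ for ten. The authors name the resulting restriction to few classes as a problem for future work.

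Teuber et al. [2] replace the sigmoid by a polytope in logit space. This is simpler and more precise, but it still sees only the largest competing logit and loses $\log(n-1)$ in log-odds. Later work improves the analysis of the two network copies [3] and expresses confidence specifications by appended layers [4].

**More precise approximations.** Wei et al. [5] give convex bounds on softmax over a box of logits. Arbitrary accuracy is also known to be possible. Kofnov et al. [6] enclose softmax between ReLU networks on bounded domains. Mu et al. [7, Lemma 4] reach $\ell_1$-error $\delta$ on $\mathbb R^n$ with width $O(n\log^2(n/\delta))$ and depth $O(\log(n/\delta)\log\log(n/\delta))$. For a verifier, however, every added neuron is a potential case split.

Lifted linear formulations avoid case splits by introducing free variables. Building on [10], Ye and Xie [11] obtain size $O(\log^{3/2}(1/\delta))$ for one exponential on a fixed range, and prove a lower bound of $\Omega(\log(1/\delta))$.

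Closest to our construction is the work of Hundrieser et al. [9], which gives a convex counterpart of Yarotsky's squaring network [8]. They observe that a maximum of two convex functions can double the number of linear pieces, and approximate $t^2$ with error $O(w^{-2D})$ at width $w$ and depth $D$. Their construction for $t^m$ multiplies the depth by $\lceil\log_2m\rceil$. We obtain the rate of the square for the exponential, on a half-line and without extra depth.

**Our contributions.** We replace $b_{n,\delta}$ by $\eta/4$ for an arbitrary $\eta>0$, remove the side condition, and add a converse (Theorem 3). The abstraction is a feed-forward network, which we call a *head*. Its guarantees survive when each of its neurons is replaced by two linear inequalities. We also prove lower bounds for all heads, including those that need case splits (Theorem 4). For $n\ge3$ and $\eta\le10^{-4}$, the numbers of neurons are as follows.

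| Depth | Sufficient, without case splits | Necessary |
|---|---|---|
| $1$ | $O(n\log n/\sqrt\eta)$ | $\Omega(n\log n/\sqrt\eta)$ |
| $D\le\log(1/\eta)$ | $O\big(n\log n+nD(\log n)^{1/D}\eta^{-1/(2D)}\big)$ | $\Omega\big(nD\eta^{-1/(2D)}\big)$ |
| unrestricted | $O(n\log(1/\eta))$ | $\Omega(n\log(1/\eta))$ |

Throughout, implied constants are absolute, logarithms are natural unless indicated, and no bound on the logits is assumed.

## 2 Background

### 2.1 Classifiers and Confidence

A classifier $f$ maps an input $\vec x$ to logits $z\in\mathbb R^n$, with $n\ge2$, and returns

$$\operatorname{softmax}(z)_i=e^{z_i-\operatorname{LSE}(z)},\qquad \operatorname{LSE}(z)=\log\sum_je^{z_j}.$$

We write $\operatorname{class}(f(\vec x))$ for the least index of a largest logit, and $\operatorname{conf}(f(\vec x))$ for the corresponding softmax value. We also use $\operatorname{Sig}(t)=1/(1+e^{-t})$ and $t_+=\max(0,t)$.

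### 2.2 Two-Safety

Let $\operatorname{cond}(\vec x,\vec x',\vec\epsilon)$ be any relation between inputs. For robustness it expresses closeness. For fairness it expresses closeness of the non-sensitive attributes and a change in the sensitive ones.

**Definition 1 (Confidence-based 2-safety [1]).** A *counterexample for confidence* $\kappa\in(0,1)$ is a pair with

$$\operatorname{cond}(\vec x,\vec x',\vec\epsilon)\ \wedge\ \operatorname{conf}(f(\vec x))>\kappa\ \wedge\ \operatorname{class}(f(\vec x))\ne\operatorname{class}(f(\vec x')).$$

If there is none, $f$ is *2-safe for* $\kappa$.

### 2.3 Heads and Their Relaxation

**Definition 2 (Head).** A *head* of size $N$ and depth $D$ has $N$ gates $y=\max(A,B)$, arranged in at most $D$ layers. The arguments $A,B$ are affine in the inputs and in the gates of earlier layers. Each output is affine in the inputs and gates. The head is *monotone* if all coefficients other than constant terms are nonnegative.

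Since $\max(A,B)=A+(B-A)_+$, heads are exactly the ReLU networks with skip connections, $N$ neurons and at most $D$ hidden layers.

A *relaxed run* assigns values to the gates subject only to $y\ge A$ and $y\ge B$. The exact run is one such assignment. Induction over the layers gives the following fact, familiar from input convex networks [12]:

$$\text{in a monotone head, every relaxed output is at least the exact output.}\tag{1}$$

## 3 Confidence-Based Verification with a Prescribed Loss

### 3.1 Encoding the Property on the Product Network

Fix $\kappa$, and put $\lambda=\log\frac\kappa{1-\kappa}$ and $\kappa_\eta=\operatorname{Sig}(\lambda-\eta)$. Then

$$\kappa-\eta/4\le\kappa_\eta<\kappa,\qquad 1-\kappa_\eta\le e^\eta(1-\kappa).$$

The second inequality keeps our guarantees informative for thresholds close to $1$. For fixed $\kappa$ and small $\eta$, the loss $\kappa-\kappa_\eta$ has order $\eta$.

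Let $d=n-1$. For a class $i$, define $u^{(i)}=(z_j-z_i+\lambda)_{j\ne i}\in\mathbb R^d$, and write $S(u)=\sum_je^{u_j}$. Since $\operatorname{softmax}(z)_i=\operatorname{Sig}(\lambda-\log S(u^{(i)}))$,

$$\begin{aligned}\operatorname{softmax}(z)_i>\kappa&\iff S(u^{(i)})<1,\\ \operatorname{softmax}(z)_i>\kappa_\eta&\iff S(u^{(i)})<e^\eta.\end{aligned}\tag{2}$$

**Definition 3 (Confidence test).** A head $G:\mathbb R^d\to\mathbb R$ is an *$\eta$-test* if, for all $u$,

$$S(u)<1\implies G(u)\le0\implies S(u)<e^\eta.$$

It is *split-free* if the second implication holds for the output of every relaxed run.

As in [1], we pose one query per class on two copies of $f$:

$$Q_i:\quad\operatorname{cond}(\vec x,\vec x',\vec\epsilon)\ \wedge\ \operatorname{class}(f(\vec x))=i\ \wedge\ \operatorname{class}(f(\vec x'))\ne i\ \wedge\ G(u^{(i)})\le0.$$

The vector $u^{(i)}$ is computed from the first copy. As in [2], classes are compared directly on the logits, so no assumption on the confidence is needed to keep them consistent.

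### 3.2 Softmax Approximation

**Approximation of the exponential.** On a uniform grid, the linear interpolant of $e^t$ is built from hinges $(t-x)_+$ with weights proportional to $e^x$. Neighbouring hinges can be paired in two ways. Contracting each pair towards its barycentre lowers the function only inside that pair, so the maximum over the two pairings recovers the function exactly. We place the contracted hinges on one common grid, which lets all shifted copies of a grid share six subcomputations.

**Theorem 1 (Exponential).** *Let $D\ge1$ be an integer, $L\ge1$ and $0<\tau\le1$. There is a monotone head $E:\mathbb R\to\mathbb R$ of depth $D$ and size $O(L+D(L/\sqrt\tau)^{1/D})$ such that*

$$e^t\le E(t)\le(1+\tau)e^t+\tau e^{-L}\qquad\text{for all }t\le1.$$

*Proof.* See Appendix A.1.

**Approximation of log-sum-exp.** Summing $d$ exponentials calls for $L\approx\log n$. With more depth, this overhead can be removed. We iterate the standard variational bound $\operatorname{LSE}(v)\le s-1+\sum_je^{v_j-s}$, used for example in [13]. It holds for every $s$, so a relaxed run gains nothing by distorting intermediate estimates.

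**Theorem 2 (Log-sum-exp and softmax).** *For $m\ge1$ and $0<\eta\le1$, there is a head $\Lambda:\mathbb R^m\to\mathbb R$ of size $O(m\log(2/\eta))$ such that $\Lambda(v)\le\operatorname{LSE}(v)+\eta$ and every relaxed output is at least $\operatorname{LSE}(v)$.*

*For $0<b\le1$, there is a head $\widehat{\operatorname{softmax}}$ of size $O(n\log(2/b))$ such that*

$$0\le\operatorname{softmax}(z)_j-\widehat{\operatorname{softmax}}(z)_j\le b\qquad\text{for all }z\in\mathbb R^n\text{ and all }j.$$

*Proof.* See Appendix A.2.

The second statement replaces $b_{n,\delta}$ by $b$ in [1, Theorem 1], and it covers every coordinate.

**Soundness.** We can now state the main result.

**Theorem 3 (Soundness and completeness up to $\eta$).** *Let $n\ge2$ and $0<\eta\le1$. The following split-free $\eta$-tests exist:*

*(a) for every $D\ge1$, a monotone one of depth $D$ and size $O\big(n\log n+nD(\log n/\sqrt\eta)^{1/D}\big)$;*

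*(b) one of size $O(n\log(2/\eta))$.*

*With any of these tests, for every classifier $f$ with $n$ classes, every $\operatorname{cond}$ and every $\kappa\in(0,1)$,*

$$f\text{ is 2-safe for }\kappa_\eta\implies Q_1,\dots,Q_n\text{ are unsatisfiable}\implies f\text{ is 2-safe for }\kappa.\tag{3}$$

*Every solution of a query is a counterexample of the real network for confidence $\kappa_\eta\ge\kappa-\eta/4$. These statements remain true when any or all gates of the test are relaxed.*

*Proof.* See Appendix A.3.

### 3.3 Optimality

Definition 3 asks no more than (3) requires. Given $u$, choose $\lambda>\max_ju_j$. Take an affine network that has logits $(\lambda,u)$ at input $0$ and predicts a class other than $1$ at input $1$. Let $\operatorname{cond}$ hold only for the pair $(0,1)$. Some query is then satisfiable exactly when $G(u)\le0$. By (2), a head that satisfies (3) in general must therefore be an $\eta$-test.

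**Theorem 4 (Lower bounds).** *Let $n\ge3$ and $0<\eta\le10^{-4}$.*

*(a) For $1\le D\le\log(1/\eta)$, every $\eta$-test of depth $D$ has size $\Omega(nD\eta^{-1/(2D)})$.*

*(b) Every $\eta$-test of depth $1$ has size $\Omega(n\log n/\sqrt\eta)$.*

*(c) Every $\eta$-test has size $\Omega(n\log(1/\eta))$. More generally, consider a formula built with $\wedge$ and $\vee$ from $m$ non-strict linear inequalities in $u$ and auxiliary variables, conjoined with any number of linear equations. If its projection $U$ onto $u$ satisfies $\{S<1\}\subseteq U\subseteq\{S<e^\eta\}$, then $m=\Omega(n\log(1/\eta))$.*

*Proof.* See Appendix A.4.

For $n=2$, the head $G(u)=u$ needs no gates.

## 4 Discussion

**Use in a verifier.** In a solver with a linear programming core, such as Marabou [18], each gate becomes one variable and two inequalities. The confidence constraint thus adds no piecewise linear constraint to the product network. The threshold $\kappa$ enters only as a bias, so one head serves an entire binary search. The symmetric property of [3] is handled by attaching a test to both copies and using one query per pair of distinct classes.

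**An example.** Let $n=1000$, so that $b_{n,\delta}>0.93$. Let $E$ interpolate $e^t$ at $-11.5,-11,\dots,0.5$, continued constantly on the left and affinely on the right. This takes 24 hinges. Hoeffding's lemma gives $e^t\le E(t)\le e^{1/32}e^t+e^{-11.5}$ for $t\le0.5$. Since $e^{1/32}+999e^{-11.5}<1.042$, the argument of Appendix A.3 shows that $\sum_jE(u_j)-1.042$ is a split-free $0.042$-test. Its loss in confidence is at most $0.0105$.

**Threats to validity.** We report no experiments, and we have not optimized constants. Like the theorem of [1], our results assume exact real arithmetic. They bound the cost of the abstraction, while the analysis of $f$ itself may still take exponential time. Theorem 4(b) uses the fact that a test must be correct for unbounded logits.

## 5 Conclusion

The loss in confidence-based 2-safety verification can be made arbitrarily small for any number of classes, without additional case splits. Our heads have optimal size up to absolute constants at depth one and at unrestricted depth. At intermediate depths our bounds differ by a factor $O(\log n)$, which drops to $O((\log n)^{1/D})$ when $\eta\le1/n$ and $D\le\log(1/\eta)$. Closing this gap remains open.

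## References

1. A. Athavale, E. Bartocci, M. Christakis, M. Maffei, D. Nickovic, G. Weissenbacher. Verifying global two-safety properties in neural networks with confidence. CAV 2024. arXiv:2405.14400.
2. S. Teuber, P. Kern, M. Janzen, B. Beckert. Revisiting differential verification: Equivalence verification with confidence. TACAS 2025. arXiv:2410.20207.
3. A. Athavale, S. Teuber, M. Maffei, E. Bartocci, D. Nickovic, G. Weissenbacher. Differential zonotopes for verifying global robustness of DNNs. arXiv:2606.21282, 2026.
4. M. Afzal et al. Formal reasoning about confidence and automated verification of neural networks. Preprint, 2025.
5. D. Wei et al. Convex bounds on the softmax function with applications to robustness verification. AISTATS 2023.
6. A. Kofnov, D. Kapla, E. Bartocci, E. Bura. Exact upper and lower bounds for the output distribution of neural networks with random inputs. arXiv:2502.11672, 2025.
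7. X. Mu et al. Score approximation for diffusion models on arbitrary low-dimensional structures. arXiv:2606.19894, 2026.
8. D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks 94, 2017.
9. S. Hundrieser, I. Kong, J. Schmidt-Hieber. Hyper input convex neural networks for shape constrained learning and optimal transport. arXiv:2604.26942, 2026.
10. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. Math. Oper. Res. 26, 2001.
11. Q. Ye, W. Xie. Second-order conic and polyhedral approximations of the exponential cone: Application to mixed-integer exponential conic programs. arXiv:2106.09123, 2021.
12. B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML 2017.
13. D. Blei, J. Lafferty. A correlated topic model of Science. Ann. Appl. Stat. 1, 2007.
14. M. Lubin, J. P. Vielma, I. Zadik. Mixed-integer convex representability. Math. Oper. Res. 47, 2022.
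15. M. Raghu et al. On the expressive power of deep neural networks. ICML 2017.
16. B. Aronov, M. Pellegrini, M. Sharir. On the zone of a surface in a hyperplane arrangement. Discrete Comput. Geom. 9, 1993.
17. J. D. Vaaler. A geometric inequality with applications to linear forms. Pacific J. Math. 83, 1979.
18. G. Katz et al. The Marabou framework for verification and analysis of deep neural networks. CAV 2019.

## A Appendix

### A.1 Proof of Theorem 1

A *hinge* $(t-x)_+$ is a single monotone gate in the first layer. For finite $X\subset\mathbb R$, put

$$\Psi[X](t)=\sum_{x\in X}e^x(t-x)_+.$$

For $h>0$ and $J=[\alpha,\beta]$, which is empty if $\alpha>\beta$, the *$(h,J)$-basis* consists of the six functions

$$P_m=\Psi[(mh+6h\mathbb Z)\cap J],\qquad m\in\mathbb Z/6\mathbb Z.$$

**Lemma 1.** *Let $0<h\le1/5$, $a\in\mathbb R$, $J'=[\alpha-3h,\beta+3h]$ and $X=(a+3h\mathbb Z)\cap J'$. Then $\Psi[X]=\max(A_0,A_1)$, where each $A_\sigma$ is a nonnegative combination of the $(h,J)$-basis and at most six hinges.*

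*Proof.* For $\sigma\in\{0,1\}$, call $\{x,x+3h\}$ a *$\sigma$-pair* if $x\in a+3\sigma h+6h\mathbb Z$. Give its points the masses $e^x$ and $e^{x+3h}$. Their barycentre is $x+\xi$, where $\xi=3h\operatorname{Sig}(3h)$. Since $1<e^{3h}<2$, we have $3h/2<\xi<2h$.

Put $y=h\lfloor(x+\xi)/h\rfloor$. Then

$$x<y\le x+\xi<y+h<x+3h.$$

There are unique $c,c'\ge0$ such that the masses $ce^y$ at $y$ and $c'e^{y+h}$ at $y+h$ have the same total and barycentre as the pair. Translating $x$ by $6h$ translates $y$ by $6h$ and multiplies all masses by $e^{6h}$. Hence $c,c'$ are the same for all $\sigma$-pairs, and $y$ runs through one class $mh+6h\mathbb Z$.

Obtain $A_\sigma$ from $\Psi[X]$ by replacing, for each $\sigma$-pair contained in $X$, the summand

$$g(t)=e^x(t-x)_++e^{x+3h}(t-x-3h)_+$$

by

$$\tilde g(t)=ce^y(t-y)_++c'e^{y+h}(t-y-h)_+.$$

Both functions vanish for $t\le x$. They agree for $t\ge x+3h$, because total masses and barycentres agree. In between, $g$ is affine and $\tilde g$ is convex, so $\tilde g\le g$.

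Thus $A_\sigma\le\Psi[X]$, with equality outside the open intervals spanned by the $\sigma$-pairs. These intervals are disjoint for the two values of $\sigma$. Therefore $\max(A_0,A_1)=\Psi[X]$.

If $y$ or $y+h$ lies in $J$, the corresponding pair lies in $J'$ and has been replaced. The new hinges located in $J$ consequently add up to $cP_m+c'P_{m+1}$. The set $J'\setminus J$ is covered by two intervals of length $3h$, so it contains at most four new hinges. Finally, at most two points of $X$ are unpaired. ∎

**Lemma 2.** *Let $R\ge1$, and let $X$ be a finite arithmetic progression with difference $s\in(0,1]$ and diameter at most $R$. For every $D\ge1$, a monotone head of depth $D$ and size $O(R+D(R/s)^{1/D})$ computes $\Psi[X]$ exactly on $\mathbb R$.*

*Proof.* Since $\Psi[X+a](t)=e^a\Psi[X](t-a)$, we may assume $X=s\mathbb Z\cap J$ for a closed interval $J$ of length at most $R$. If $s>1/10$, use the at most $10R+1$ hinges directly.

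Otherwise, let $H\in(1/10,1/5]$ be $s$ times a power of two. Let $k$ be the least power of two with $k\ge(R/s)^{1/D}$. List the distinct values among $\min(H,sk^j)$, $0\le j<D$, as

$$h_1>\dots>h_{D'}=s,\qquad D'\le D.$$

Every ratio $h_\ell/h_{\ell+1}$ is an even integer not exceeding $k$. Also $R/h_1\le\max(10R,k)$. Set $J_{D'}=J$, and obtain $J_\ell$ from $J_{\ell+1}$ by raising the left endpoint and lowering the right endpoint by $3h_\ell$.

We express the $(h_\ell,J_\ell)$-basis as nonnegative combinations of gates of layer $\ell$. For $\ell=1$, at most $R/h_1+1$ hinges suffice.

For the induction step, let $q=h_\ell/h_{\ell+1}$. A progression with difference $6h_{\ell+1}$ is the disjoint union of $q/2$ progressions with difference $3h_\ell$. By Lemma 1, each of these, restricted to $J_{\ell+1}$, costs one gate in layer $\ell+1$ and at most twelve hinges in layer $1$. The six new basis functions therefore cost at most $39q$ gates.

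The sum of the last basis is $\Psi[X]$. The total size is at most $\max(10R,k)+1+39kD$, and $k\le2(R/s)^{1/D}$. ∎

*Proof of Theorem 1.* Let $K=\lceil\log(1/\tau)/D\rceil$ and $t_0=-L-KD$. Divide $[t_0,1]$ into the blocks

$$I_*=[-L,1],\qquad I_k=[-L-(k+1)D,\,-L-kD]\quad(0\le k<K).$$

Put $\sigma_*=\sqrt\tau$ and $\sigma_k=\sqrt{\tau e^{kD}}$. These numbers are at most $1$, and all blocks have length at least $1$. We can therefore divide each block into equal steps of length between $\sigma/2$ and $\sigma$, for its own $\sigma$. Let $E$ interpolate $e^t$ at the resulting nodes. Continue it constantly to the left of $t_0$, and with its last slope to the right of $1$.

*Error.* On a step of length $s$ with right endpoint $v$, we have $0\le E(t)-e^t\le s^2e^v/8$. This is at most $\tau e^{t+1}/8\le\tau e^t$ on $I_*$, and at most $\tau e^{-L}$ on $I_k$. For $t\le t_0$, we have $e^t\le E(t)=e^{t_0}\le\tau e^{-L}$.

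*Size.* The function $E$ is convex, so it equals $e^{t_0}$ plus a nonnegative combination of hinges. At a node $x$ interior to a block with step $s$, the coefficient is $e^x(e^s-2+e^{-s})/s$. Each block thus contributes one hinge at its left endpoint and a positive multiple of some $\Psi[X]$. We apply Lemma 2 to all blocks in parallel.

The block $I_*$ costs $O(L+D(L/\sqrt\tau)^{1/D})$. Since $(2D)^{1/D}\le2$ and $\sigma_k\le1$, the block $I_k$ costs

$$O\big(D+D(2D/\sigma_k)^{1/D}\big)=O\big(D\sigma_k^{-1/D}\big)=O\big(D\tau^{-1/(2D)}e^{-k/2}\big).$$

Summing over $k$ completes the proof. ∎

### A.2 Proof of Theorem 2

For $0<\varepsilon\le1/2$, apply Theorem 1 with $L=1$, $\tau=\varepsilon/2$ and $D=\lceil\log(1/\tau)\rceil$. This gives a monotone head $E_\varepsilon$ of size $O(\log(1/\varepsilon))$ with

$$e^t\le E_\varepsilon(t)\le e^t+\varepsilon\qquad(t\le0).\tag{4}$$

*Two inputs.* Let $M=\operatorname{LSE}(v,w)$ and $a_k=(3/4)^{2^k}$. Define

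$$s_0=\max(v,w)+\log2,\qquad s_{k+1}=s_k-1+E_{a_k^2/4}(v-s_k)+E_{a_k^2/4}(w-s_k).$$

Every relaxed run has $s_0\ge M$. If $s_k\ge M$, then $v-s_k$ and $w-s_k$ are nonpositive. By (1) and (4),

$$s_{k+1}\ge s_k-1+e^{M-s_k}\ge M.$$

In the exact run, put $\delta_k=s_k-M\ge0$. Then $\delta_0\le\log2<a_0$. If $\delta_k\le a_k$, then

$$\delta_{k+1}\le\delta_k-1+e^{-\delta_k}+a_k^2/2\le\delta_k^2/2+a_k^2/2\le a_{k+1}.$$

For precision $\varepsilon\le1/2$, stop at the first $k$ with $a_k\le\varepsilon$. Step $j$ costs $O(2^j)$ gates, so the total is $O(2^k)=O(\log(1/\varepsilon))$.

*Many inputs.* Start with the list of $m$ inputs. In round $\ell=1,2,\dots$, pair up the current values and combine each pair with precision $\eta2^{-\ell}$. Pass on any unpaired value, and stop when one value remains.

In a relaxed run, the log-sum-exp of the list never decreases. In the exact run, it increases by at most $\eta2^{-\ell}$ in round $\ell$. This proves both inequalities. Round $\ell$ has at most $m2^{1-\ell}$ pairs, so the size is

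$$\sum_{\ell\ge1}m2^{1-\ell}\,O(\ell+\log(1/\eta))=O(m\log(2/\eta)).$$

*Softmax.* Take $\Lambda$ with precision $b/2$, and set

$$\widehat{\operatorname{softmax}}(z)_j=E_{b/2}(z_j-\Lambda(z))-b/2.$$

Write $p=\operatorname{softmax}(z)_j$. By (4), this value lies between $pe^{-b/2}-b/2\ge p-b$ and $p$. The $n$ copies of $E_{b/2}$ add $O(n\log(2/b))$ gates. ∎

### A.3 Proof of Theorem 3

*(a)* Take $E$ from Theorem 1 with $\tau=\eta/2$ and $L=1+\log d$, and set

$$G(u)=\sum_{j=1}^dE(u_j)-1-\eta.$$

This head is monotone and has the stated depth and size. If $S(u)<1$, then all $u_j$ are negative and

$$\sum_jE(u_j)\le1+\tau+d\tau e^{-L}\le1+\eta.$$

Conversely, suppose that some relaxed output is nonpositive. By (1), $\sum_jE(u_j)\le1+\eta\le2$. The function $E$ is positive and nondecreasing, and $E(1)\ge e>2$. Hence all $u_j$ are below $1$, and

$$S(u)\le\sum_jE(u_j)\le1+\eta<e^\eta.$$

*(b)* Take $\Lambda$ from Theorem 2 with precision $\eta/2$, and set $G=\Lambda-\eta/2$. If $S(u)<1$, then $G(u)\le\log S(u)<0$. A nonpositive relaxed output implies $\log S(u)\le\eta/2<\eta$.

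*The implications.* Consider a counterexample for $\kappa$ whose first input has class $i$. By (2), $S(u^{(i)})<1$, so the pair satisfies $Q_i$ with the exact run of $G$. Conversely, any solution of $Q_i$, with exact or relaxed gates, has $S(u^{(i)})<e^\eta$. By (2), it is a counterexample for $\kappa_\eta$. Taking contrapositives gives (3). ∎

### A.4 Proof of Theorem 4

We combine a midpoint argument in the style of [14] with layerwise counting of activation patterns [15]. The count is restricted to a convex surface, as in zone theorems [16]. Lemma 4 supplies the dependence on the dimension that we need.

For $k\ge2$, define

$$\Delta_k=\Big\{p\in\big[\tfrac1{2k},\tfrac3{2k}\big]^k:\sum_jp_j=1\Big\},\qquad W_k=\big[\eta+\log\tfrac1{2k},\ \eta+\log\tfrac3{2k}\big].$$

Put $T=(820\eta)^{-1/2}$. Since $\eta\le10^{-4}$, we have $\log T\ge\frac18\log(1/\eta)$. Logarithms and square roots of vectors are taken coordinatewise.

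**Lemma 3.** *Suppose that $M$ subsets cover $\Delta_k$, and that any $p,q$ in the same subset satisfy $\|\sqrt p-\sqrt q\|_2^2\le4\eta$. Then $M\ge T^{k-1}$.*

*Proof.* Let $r=k-1$. The map $p\mapsto kp-\mathbf1$ sends $\Delta_k$ onto a central hyperplane section of $[-\frac12,\frac12]^k$. By Vaaler's theorem [17], every section of this cube by an $r$-dimensional linear subspace has $r$-volume at least $1$.

Since $(\sqrt{p_j}+\sqrt{q_j})^2\le6/k$, points in the same subset satisfy

$$\|kp-kq\|_2^2\le6k\|\sqrt p-\sqrt q\|_2^2\le24k\eta\le48r\eta.$$

The image of each subset therefore lies in an $r$-ball of radius $\rho=\sqrt{48r\eta}$. Such a ball has volume at most $(2\pi e\rho^2/r)^{r/2}=(96\pi e\eta)^{r/2}\le T^{-r}$. ∎

**Lemma 4.** *Let $r\ge1$, let $C\subset\mathbb R^{r+1}$ be closed and convex, and let $g_1,\dots,g_N$ be affine functions. The vector of truth values $(g_j(u)>0)_j$ takes at most $(33(1+N/r))^r$ values on $\partial C$.*

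*Proof.* Discard constant functions, and choose one point of $\partial C$ for each pattern. Subtract a small positive constant from each $g_j$, so that the chosen points keep their patterns and avoid the zero sets. Add $r+2$ hyperplanes bounding a simplex with these points in its interior, and perturb all hyperplanes slightly into general position. There are now $m\le N+r+2$ hyperplanes, and the chosen points lie in the interiors of distinct bounded cells.

Call a closed face of the arrangement *cut* if it meets $C$ but is not contained in $C$. Each chosen cell is cut. In each, select an inclusion-minimal cut face $F$. It cannot be a vertex.

Suppose that $\dim F=1$. Its line meets $C$ in a closed interval, so that line carries at most two cut edges.

Suppose that $\dim F\ge2$. By minimality, each facet of $F$ is contained in $C$ or disjoint from $C$. The relative boundary of $F$ is connected, so all facets are of the same kind. They cannot all lie in $C$, because then $F\subseteq C$. The convex set $C\cap\operatorname{aff}F$ therefore lies in the relative interior of $F$. Hence $\operatorname{aff}F$ determines $F$.

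There are $\sum_{j\le r}\binom mj\le(em/r)^r$ flats of positive dimension. Each is the affine hull of at most two selected faces, and each such face belongs to at most $2^r$ cells. The number of patterns is thus at most

$$2^{r+1}(em/r)^r\le(12e(1+N/r))^r\le(33(1+N/r))^r.\qquad∎$$

**Lemma 5.** *Let $G$ be a head of size $N$ with $k\ge2$ inputs. Suppose that*

- *$G(\log p+\eta\mathbf1)>0$ for all $p\in\Delta_k$, and*
- *$G(u)\le0$ for all $u\in W_k^k$ with $S(u)<e^{-\eta}$.*

*Then $N\ge(k-1)\log(1/\eta)/8$. If $G$ has depth $D$ with $1\le D\le\log(1/\eta)$, then also $N\ge(k-1)D\eta^{-1/(2D)}/16000$.*

*Proof.* Let $r=k-1$ and $u(p)=\log p+\eta\mathbf1\in W_k^k$. The *pattern* of an input records, for each gate $\max(A,B)$, whether $A>B$. By induction, the inputs with a given pattern in the first $\ell$ layers form a convex set on which these layers are affine.

If $u(p)$ and $u(q)$ have the same pattern, then $G$ is positive at their midpoint. The value of $S$ there is $e^\eta\sum_j\sqrt{p_jq_j}$, and it must be at least $e^{-\eta}$. Hence

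$$\|\sqrt p-\sqrt q\|_2^2=2-2\sum_j\sqrt{p_jq_j}\le2(1-e^{-2\eta})\le4\eta.$$

By Lemma 3, the points $u(p)$ have at least $T^r$ patterns. There are at most $2^N$ patterns, which proves the first claim.

All points $u(p)$ lie on the boundary of the convex set $\{S\le e^\eta\}$. Let layer $\ell$ have $N_\ell$ gates. Once the pattern of the earlier layers is fixed, the differences $A-B$ in layer $\ell$ are fixed affine functions, so Lemma 4 bounds the number of continuations. With the inequality of arithmetic and geometric means,

$$T^r\le\prod_{\ell=1}^D\big(33(1+N_\ell/r)\big)^r\le\Big(33\Big(1+\frac N{rD}\Big)\Big)^{rD}.$$

Put $w=\eta^{-1/(2D)}$. Since $T^{1/D}\ge w/29$, we obtain $1+N/(rD)\ge w/1000$. If $w\ge2000$, this gives $N\ge rDw/2000$. Otherwise, the first claim gives $N\ge rD/8\ge rDw/16000$. ∎

*Proof of (a).* Every $\eta$-test satisfies the hypotheses of Lemma 5 with $k=d$. This also proves the first statement of (c). ∎

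*Proof of (b).* A head of depth $1$ is an affine function plus $N$ terms $c\,(g(u))_+$ with $g$ affine. The *support* of a term is the set of coordinates on which $g$ depends.

Fix $I\subseteq\{1,\dots,d\}$ of size $k\ge2$. On the coordinates outside $I$, choose a positive vector $v$ that is not orthogonal to any nonzero restriction of a gradient $\nabla g$ to those coordinates. Set these coordinates to $-tv$. For large $t$, two things hold:

- their total contribution to $S$ is at most $1-e^{-\eta}$;
- every $g$ whose support is not contained in $I$ has constant sign on the box $W_k^I$.

If $k=d$, there is nothing to fix. Let $N_I$ count the terms for which $g$ takes both signs on the box. All other terms are affine there. On the box, the restricted test thus agrees with a depth-one head of size $N_I$ that satisfies the hypotheses of Lemma 5. Hence $N_I\ge c_0k/\sqrt\eta$ for an absolute constant $c_0>0$.

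Let $M_k$ count the terms that depend on a single coordinate and have their breakpoint in $W_k$. Choose $I$ uniformly among sets of size $k$. It contains a given coordinate with probability $k/d$, and a given support of size at least two with probability at most $(k/d)^2$. Taking expectations,

$$\frac{c_0k}{\sqrt\eta}\le M_k\frac kd+N\frac{k^2}{d^2},\qquad\text{so}\qquad\frac{c_0d}{\sqrt\eta}\le M_k+N\frac kd.$$

Sum the last inequality over the $\Theta(\log n)$ values $k=2\cdot4^j\le d$, $j\ge0$. Their intervals $W_k$ are pairwise disjoint, so $\sum_kM_k\le N$. Also $\sum_kk/d\le4/3$. Therefore $N=\Omega(n\log n/\sqrt\eta)$. ∎

*Proof of (c) for formulas.* We count faces, as in the lower bounds of [10, 11]. The solution set is a finite union of polyhedra, each defined by the equations and a subset of the inequalities. A face of one of them is described by marking each inequality as absent, present or tight. There are thus at most $3^m$ nonempty faces. Fix one point in each.

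For $p\in\Delta_d$, consider the affine function

$$\phi_p(u)=\sum_jp_j(u_j-\log p_j)=\log S(u)-\operatorname{KL}\big(p\,\|\operatorname{softmax}(u)\big),$$

where $\operatorname{KL}(p\|q)=\sum_jp_j\log(p_j/q_j)\ge0$. This function is bounded above on the solution set. It therefore attains its maximum on a whole face, and so at one of the fixed points. Let $v$ be the projection of that point onto $u$.

Since $\log p-\varepsilon\mathbf1\in U$ for every $\varepsilon>0$, we have $\phi_p(v)\ge0$. Put $q=\operatorname{softmax}(v)$. Applying $-\log t\ge1-t$ to $t=\sqrt{q_j/p_j}$ gives

$$\|\sqrt p-\sqrt q\|_2^2\le\operatorname{KL}(p\|q)\le\log S(v)<\eta.$$

By the triangle inequality, any $p,p'$ assigned to the same fixed point satisfy $\|\sqrt p-\sqrt{p'}\|_2^2\le4\eta$. Lemma 3 yields $3^m\ge T^{d-1}$, and hence $m=\Omega(n\log(1/\eta))$. ∎
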